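# Dimension-free tilt stability of Ky-Fan κ-norm regularized problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the size of the tilt-stability modulus for least squares problems regularized by a Ky-Fan κ-norm or another unitarily invariant norm. We consider Gaussian measurements whose number is proportional to the number of unknowns. For every Ky-Fan norm, signal, noise level and regularization parameter, we prove that with high probability any solution within a constant multiple of the noise level from the signal is tilt stable with a modulus independent of the dimension. The estimate holds for the primal and dual solutions, under arbitrary perturbations of the data and the tilt of fixed relative size. It holds unconditionally for every unitarily invariant norm at bounded signal-to-noise ratio, and for nuclear norm minimization at any fixed margin above the exact recovery threshold. In contrast, minimizing any polyhedral norm gives a modulus at least of the order of the number of measurements.

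## 1 Introduction

Equip $\mathbb R^{n\times m}$ ($n\le m$) with the trace inner product, and put $N=nm$. The Ky-Fan $\kappa$-norm $\Psi_\kappa(X)$ is the sum of the $\kappa$ largest singular values of $X$. We study the problem
$$
\min_{X\in\mathbb R^{n\times m}}\ \frac{\nu}{2}|\mathcal AX-b|^2+g(X)-\langle V,X\rangle, \tag{1}
$$
where $g$ is $\Psi_\kappa$ or another unitarily invariant norm, $\mathcal A:\mathbb R^{n\times m}\to\mathbb R^p$ is linear, $V$ is a tilt, and $\nu\in(0,\infty]$. The value $\nu=\infty$ stands for the constraint $\mathcal AX=b$, so (1) includes nuclear norm minimization and matrix norm approximation. With $h=1/\nu$, a matrix $X$ solves (1) if and only if, for some $u\in\mathbb R^p$,
$$
\Gamma:=\mathcal A^*u+V\in\partial g(X),\qquad \mathcal AX+hu=b. \tag{2}
$$
We call $(X,u)$ a KKT pair for $(b,V)$. We ask how large its Lipschitz constant in $(b,V)$ is, and on how large a neighborhood that constant is valid, as the dimension grows.

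### 1.1 Related work

Tilt stability is due to Poliquin and Rockafellar [20]. For the convex problem (1) it means that the solution is unique and Lipschitz in $V$ near $V=0$. Hoheisel and Paquette [13] characterized uniqueness in nuclear norm minimization and proposed studying Lipschitz dependence on the data. Nghia [19] characterized tilt stability for the nuclear norm. Liu, Pan and Song [16] treated $\Psi_\kappa$. Their criterion reads $\operatorname{Ker}\mathcal A\cap\mathcal W=\{0\}$, where $\mathcal W$ collects the limiting flat directions of the second subderivative. Cui, Hoheisel, Nghia and Sun [8] and Smulansky, Hoheisel and Nghia [21] obtained first-order criteria when $g^*$ is $\mathcal C^2$-cone reducible. These criteria decide whether the modulus is finite, and generic nondegeneracy theorems such as [1] are likewise qualitative. They do not control the growth of the modulus or the size of the neighborhood.

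For Gaussian $\mathcal A$, the distance from a solution to the underlying signal is well understood [3, 6, 7, 22]. Such bounds compare a solution with one fixed point, whereas stability compares two solutions that may be arbitrarily close. McRae [17] showed that a sufficiently strong nuclear norm penalty gives a unique solution of low rank, to which the restricted isometry property applies. Celentano, Montanari and Wei [5] proved dimension-free local growth estimates for the Lasso with the penalty bounded away from zero. Neither approach reaches $\nu=\infty$ or general $\kappa$.

### 1.2 Main contribution

Theorem 5.1 shows that robust recovery implies dimension-free Lipschitz stability. If the solution is within a constant multiple of the noise level from the signal, then the KKT pair is Lipschitz with a bounded relative constant, on a ball of fixed relative radius. The constants do not depend on $n$, $\kappa$, $\nu$, the signal or the noise level. Corollaries 5.1 and 5.2 give unconditional versions. To our knowledge, no such bound was known for any $\Psi_\kappa$ outside the restricted isometry regime.

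Proposition 5.1 shows that the theorem fails for every polyhedral norm. The difference can be seen at $\nu=\infty$, where the derivative $J$ of the proximal mapping at the solution has trace close to $p$. For a polyhedral norm, $J$ is a projector. There are then $p$ flat directions, and on them $\mathcal A$ is an ill-conditioned square matrix. For a unitarily invariant norm we prove that a fixed fraction of the eigenvalues of $J$ stays away from both $0$ and $1$. This leaves at most $p-cN$ nearly flat directions.

The proof combines a quantitative form of the kernel criterion of [16] (Section 3), a comparison of the solution with a Gaussian denoiser, and a rigidity property of $J$ (Section 4). The denoiser is familiar from Gaussian comparison theory [22]. The Kac–Rice formula was applied to optimality conditions of smooth convex problems in [4], and related integral geometry for random conic programs appears in [2]. We prove the nonsmooth version that we need.

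### 1.3 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\#$ for cardinality. Fix $\delta\in(0,1/2]$ and $R\ge1$. Our model is
$$
\delta m\le n\le m,\qquad \delta N\le p\le(1-\delta)N,\qquad \bar b=\mathcal AX_0+\rho w. \tag{3}
$$
The entries of $\mathcal A$ and $w$ are independent $N(0,1/p)$ variables. The signal $X_0$, the noise level $\rho>0$, the norm $g$ and the parameter $\nu$ are deterministic.

Unless stated otherwise, $c,C>0$ depend only on $\delta$ and $R$ and may change from line to line. We may assume that $n$ exceeds any such constant, since otherwise our probability bounds can be made void.

## 2 Preliminaries

### 2.1 Proximal mappings of unitarily invariant norms

To a matrix $Z$ we associate $X=\operatorname{prox}_g(Z)$ and $\Gamma=Z-X$. Both are $1$-Lipschitz in $Z$, and $Z\mapsto(X,\Gamma)$ parametrizes $\operatorname{gph}\partial g$. By [14, Corollary 2.5], $X$ and $\Gamma$ have a simultaneous ordered singular value decomposition. Hence the nonincreasing singular value vectors $x,y,z$ of $X,\Gamma,Z$ satisfy $z=x+y$.

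For a pair $K=(K_1,K_2)$ of skew-symmetric matrices of orders $n$ and $m$, put
$$K\cdot H=K_1H-HK_2,\qquad \|K\|=\max(\|K_1\|,\|K_2\|).$$
The map $H\mapsto K\cdot H$ is skew-adjoint and has norm at most $2\|K\|$.

Work in the singular bases of $Z$, and let $S_{ik}=e_ie_k^\top-e_ke_i^\top$. The following table lists $N-n$ linear forms $\alpha$, called *roots* and counted with multiplicity.

| indices | $\alpha(v)$ | $H_\alpha$ | $K_\alpha$ |
|---|---|---|---|
| $i<k\le n$ | $v_i-v_k$ | $(e_ie_k^\top+e_ke_i^\top)/\sqrt2$ | $(-S_{ik},-S_{ik})/\sqrt2$ |
| $i<k\le n$ | $v_i+v_k$ | $(e_ie_k^\top-e_ke_i^\top)/\sqrt2$ | $(S_{ik},-S_{ik})/\sqrt2$ |
| $i\le n<k\le m$ | $v_i$ | $e_ie_k^\top$ | $(0,-S_{ik})$ |

The $H_\alpha$ and the $n$ diagonal units form an orthonormal basis, and
$$K_\alpha\cdot[\operatorname{Diag}(v)\ \ 0]=\alpha(v)H_\alpha. \tag{4}$$

Call $Z$ *regular* if its singular values are positive and distinct and $\operatorname{prox}_g$ has a symmetric derivative $J$ at $Z$ with $0\preceq J\preceq I$. Almost every $Z$ is regular, because $\operatorname{prox}_g$ is the $1$-Lipschitz gradient of a convex function. Since $\operatorname{prox}_g$ commutes with rotations, $J(K\cdot Z)=K\cdot X$. Thus
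$$JH_\alpha=j_\alpha H_\alpha,\qquad j_\alpha=\alpha(x)/\alpha(z)\in[0,1]. \tag{5}$$
The ratios $(1-j_\alpha)/j_\alpha$ are the coefficients in the second subderivative formula of [16, Proposition 3.2]. We set
$$\operatorname{df}(Z)=\sum_\alpha j_\alpha,\qquad \operatorname{curv}(Z)=\sum_\alpha j_\alpha(1-j_\alpha).$$

### 2.2 Gaussian estimates

The Gaussian width of a subset $\Omega$ of the unit sphere of $\mathbb R^N$ is $\omega(\Omega)=\mathbb E\sup_{H\in\Omega}\langle G',H\rangle$, where $G'$ is standard Gaussian. We put $\omega(\emptyset)=0$.

**Lemma 2.1** (Gordon [12]; see [6, Section 3]). *If $\mathbf G$ is a $k\times N$ standard Gaussian matrix and $t>0$, then*
$$\inf_{H\in\Omega}|\mathbf GH|\ge\sqrt{k-1}-\omega(\Omega)-t$$
*with probability at least $1-e^{-t^2/2}$.*

By the standard bounds on extreme singular values [9], there is $C_0=C_0(\delta)\ge1$ such that the following event $\mathcal E$ has probability at least $1-Ce^{-cN}$:
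$$
C_0^{-1}|v|\le|\mathcal A^*v|\le C_0|v|\ \text{ for all }v,\qquad |w|\le2,\qquad \frac12\le\frac{|\bar b|}{(|X_0|^2+\rho^2)^{1/2}}\le2. \tag{6}
$$

## 3 A quantitative criterion for tilt stability

We first replace the second subderivative by an inequality between two arbitrary points of $\operatorname{gph}\partial g$.

**Lemma 3.1.** *Let $(X,\Gamma),(X',\Gamma')\in\operatorname{gph}\partial g$, and put $\Delta X=X'-X$ and $\Delta\Gamma=\Gamma'-\Gamma$. For every $K$,*
$$
\langle K\cdot\Gamma,\Delta X\rangle^2=\langle K\cdot X',\Delta\Gamma\rangle^2\le4\|K\|\,|\Gamma|\,|K\cdot X'|\,\langle\Delta X,\Delta\Gamma\rangle.
$$

**Proof.** Put $X'_t=e^{tK_1}X'e^{-tK_2}$. Add the inequalities
$$g(X')=g(X'_t)\ge g(X)+\langle\Gamma,X'_t-X\rangle,\qquad g(X)\ge g(X')+\langle\Gamma',X-X'\rangle.$$
Together with Taylor's formula, this gives for all real $t$
$$
\langle\Delta X,\Delta\Gamma\rangle\ge\langle\Gamma,X'_t-X'\rangle\ge t\langle\Gamma,K\cdot X'\rangle-t^2\|K\|\,|\Gamma|\,|K\cdot X'|.
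$$
Optimizing in $t$ proves the stated bound for $\langle\Gamma,K\cdot X'\rangle^2$. Applying it to two equal points gives $\langle\Gamma,K\cdot X\rangle=\langle\Gamma',K\cdot X'\rangle=0$. Hence $\langle\Gamma,K\cdot X'\rangle$ equals both $-\langle K\cdot\Gamma,\Delta X\rangle$ and $-\langle K\cdot X',\Delta\Gamma\rangle$. ∎

Let $\mathcal T$ be a $1$-Lipschitz map with $\partial g(X)\subset\partial g(\mathcal TX)$ for all $X$. The identity always qualifies. If $g$ is a nonnegative combination of Ky-Fan norms, so does the projection onto the unit spectral ball, which replaces each singular value $x_i$ by $\min(x_i,1)$. Indeed, in that case $g(X)=g(\mathcal TX)+g(X-\mathcal TX)$, so every $\Gamma\in\partial g(X)$ satisfies $\langle\Gamma,\mathcal TX\rangle=g(\mathcal TX)$.

Given $(\bar X,\bar\Gamma)\in\operatorname{gph}\partial g$, put $\bar Z=\bar X+\bar\Gamma$ and $\mathcal K=\{K:\|K\|\le1,\ |K\cdot\bar X|\le\sqrt n\}$. Define the seminorms
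$$
q_1(H)=\max_{K\in\mathcal K}\frac{\langle K\cdot\bar\Gamma,H\rangle}{\sqrt n},\qquad
q_2(H)=\max_{K\in\mathcal K}\frac{\langle K\cdot\bar X,H\rangle}{\sqrt n},\qquad
q_3(H)=\frac{|\langle\mathcal T\bar X,H\rangle|}{\sqrt n}.
$$
Condition (P) below is a quantitative counterpart of $\operatorname{Ker}\mathcal A\cap\mathcal W=\{0\}$, and (D) is its dual.

**Proposition 3.1.** *Let $(\bar X,\bar u)$ be a KKT pair for $(\bar b,0)$, and let $\bar\Gamma=\mathcal A^*\bar u$. Suppose that for some $M\ge1$ the singular values of $\mathcal A^*$ lie in $[1/M,M]$, that $h\le M$, that $|\bar\Gamma|,|\mathcal T\bar X|\le M\sqrt n$, and that*

* **(P)** *$|H|\le M(|\mathcal AH|+q_1(H))$ for all $H$;*
* **(D)** *either $h\ge1/M$, or $|H|\le M(q_2(H)+q_3(H))$ for all $H\in\operatorname{Im}\mathcal A^*$.*

*Then there is $L$, depending only on $M$, such that each $(b,V)$ with $|b-\bar b|+|V|<\sqrt n/L$ has exactly one KKT pair. Any two of these pairs satisfy $|\Delta X|+|\Delta u|\le L(|\Delta b|+|\Delta V|)$.*

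**Proof.** In this proof $C$ depends only on $M$. The solutions of (2) are parametrized by $(Z,u)$ through the continuous map
$$\Theta(Z,u)=(\mathcal AX+hu,\ \Gamma-\mathcal A^*u)=(b,V).$$
For $\eta\in(0,1)$, let $\mathcal U=\{(Z,u):|Z-\bar Z|<\eta\sqrt n\}$. Take two points of $\mathcal U$, and put
$$\Lambda=|\Delta X|+|\Delta u|,\qquad d=|\Delta b|+|\Delta V|,\qquad D=\langle\Delta X,\Delta\Gamma\rangle\ge0.$$
Suppose that $d\le\eta^2\Lambda$. By (2),
$$D+h|\Delta u|^2=\langle\Delta b,\Delta u\rangle+\langle\Delta V,\Delta X\rangle\le\eta^2\Lambda^2. \tag{7}$$
Hence $|\mathcal A\Delta X|\le d+h|\Delta u|\le C\eta\Lambda$. We also have $|\Delta\Gamma|\le C\Lambda$.

For $K\in\mathcal K$, both $|K\cdot(\Gamma-\bar\Gamma)|$ and $|K\cdot(X'-\bar X)|$ are at most $2\eta\sqrt n$. Lemma 3.1 therefore gives
$$q_1(\Delta X)\le C\sqrt D+2\eta|\Delta X|,\qquad q_2(\Delta\Gamma)\le C\sqrt D+2\eta|\Delta\Gamma|.$$
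Since $g$ is a norm, $\langle\Delta\Gamma,\mathcal TX\rangle\le0\le\langle\Delta\Gamma,\mathcal TX'\rangle$. Both $\mathcal TX$ and $\mathcal TX'$ are within $\eta\sqrt n$ of $\mathcal T\bar X$, so $q_3(\Delta\Gamma)\le\eta|\Delta\Gamma|$.

Now (P) yields $|\Delta X|\le C\eta\Lambda$. If $h\ge1/M$, then (7) yields $|\Delta u|\le C\eta\Lambda$. Otherwise the same bound follows from (D) applied to $\mathcal A^*\Delta u=\Delta\Gamma-\Delta V$, because $q_2+q_3\le C|\cdot|$. Thus $\Lambda\le C\eta\Lambda$.

Fix $\eta$ so small that this forces $\Lambda=0$. Then any two points of $\mathcal U$ satisfy
$$\Lambda\le\eta^{-2}d,\qquad |\Delta Z|\le2M\eta^{-2}d. \tag{8}$$
So $\Theta$ is injective on $\mathcal U$, and $\Theta(\mathcal U)$ is open by invariance of domain.

Put $L=4M\eta^{-3}$. By (8), the points of $\mathcal U$ that are mapped into the stated ball form a bounded set with $|Z-\bar Z|\le\eta\sqrt n/2$. Hence $\Theta(\mathcal U)$ is also relatively closed in that ball, and so contains it. Finally, the KKT pairs for fixed $(b,V)$ are the saddle points of a convex-concave function and form a convex set. This set has an isolated point, so it is a singleton. ∎

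To verify (P) and (D), we need the widths of the sets on which $q_1$ and $q_2$ are small. For regular $\bar Z$ and $\varepsilon\in(0,1)$, define
$$
\mathcal R_1=\{\alpha:\alpha(z)\ge\varepsilon,\ j_\alpha\le1-\varepsilon\},\qquad
\mathcal R_2=\{\alpha:\alpha(z)\ge\varepsilon,\ j_\alpha\ge\varepsilon\}. \tag{9}
$$
On $\mathcal R_1$ we have $\alpha(y)\ge\varepsilon^2$ and $\alpha(x)/\alpha(y)\le1/\varepsilon$. On $\mathcal R_2$ we have $\alpha(x)\ge\varepsilon^2$.

**Lemma 3.2.** *Let $i\in\{1,2\}$, and let $\mathbb L$ be a subspace of dimension at most two. Let $\Omega_i$ be the set of unit matrices $H+H'$ with $q_i(H)\le\eta$, $H'\in\mathbb L$ and $|H'|\le B$. Then*
$$\omega(\Omega_i)\le\sqrt{N-\#\mathcal R_i}+C\varepsilon^{-2}\eta\,n+2B.$$

**Proof.** Split a standard Gaussian matrix as $G_1+G_2$, where $G_1=\sum_{\alpha\in\mathcal R_i}\gamma_\alpha H_\alpha$ is its projection onto the span of these $H_\alpha$. For $H+H'\in\Omega_i$,
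$$\langle G_1+G_2,H+H'\rangle\le|G_2|+\langle G_1,H\rangle+B|P_{\mathbb L}G_1|.$$
The first and last terms have means at most $\sqrt{N-\#\mathcal R_i}$ and $2B$.

Put $K=\sum_{\mathcal R_1}\gamma_\alpha K_\alpha/\alpha(y)$ if $i=1$, and $K=\sum_{\mathcal R_2}\gamma_\alpha K_\alpha/\alpha(x)$ if $i=2$. By (4), $G_1$ equals $K\cdot\bar\Gamma$ or $K\cdot\bar X$, respectively. Therefore
$$\langle G_1,H\rangle\le\eta\,(\sqrt n\|K\|+|K\cdot\bar X|).$$
Each component of $K$ has independent Gaussian entries above the diagonal, with variances at most $\varepsilon^{-4}$. Thus $\mathbb E\|K\|\le C\varepsilon^{-2}\sqrt n$. Also $\mathbb E|K\cdot\bar X|\le\varepsilon^{-1}\sqrt N$ by (4). The result follows. ∎

## 4 Characterization of the law of the KKT pair

For a matrix $Z$ and a vector $u\ne0$, put
$$E=X-X_0,\qquad s=(|E|^2+\rho^2)^{1/2},\qquad\beta=|u|.$$
The KKT pairs for $(\bar b,0)$ correspond to the zeros of
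$$F(Z,u)=(\mathcal A^*u-\Gamma,\ \mathcal AE+hu-\rho w).$$
A zero with $u=0$ would force $X=0$ and $\bar b=0$, which has probability zero.

For fixed $(Z,u)$, the vector $F(Z,u)$ is Gaussian. Use an orthonormal basis of $\mathbb R^p$ whose last vector is $u/\beta$, and let $\mu=\langle\Gamma,E\rangle/\beta+h\beta$. The density of $F(Z,u)$ at zero is
$$
f(Z,u)=\Big(\frac p{2\pi}\Big)^{\frac{N+p}2}\frac{1}{\beta^{N}s^{p-1}\rho}\exp\Big[-\frac p2\Big(\frac{|\Gamma|^2}{\beta^2}+\frac{\mu^2}{\rho^2}\Big)\Big]. \tag{10}
$$
Let $\mathbb P_{Z,u}$ be the Gaussian conditional law given $F(Z,u)=0$. Under it, the last row of $\mathcal A$ is $\Gamma/\beta$, and the other rows form the matrix
$$p^{-1/2}\,\mathbf G\Sigma^{1/2},\qquad \Sigma=I-s^{-2}E\otimes E, \tag{11}$$
where $\mathbf G$ is a $(p-1)\times N$ standard Gaussian matrix. Note that $(\rho/s)^2I\preceq\Sigma\preceq I$.

**Lemma 4.1.** *Let $g$ be any norm. Almost surely $F$ has exactly one zero $(\bar Z,\bar u)$, and for every measurable $\psi\ge0$,*
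$$\mathbb E\,\psi(\bar Z,\bar u,\mathcal A)=\iint f(Z,u)\,\mathbb E_{Z,u}\big[\psi(Z,u,\mathcal A)\,\mathcal D\big]\,dZ\,du.$$
*Here, with $j_1,\dots,j_N$ the eigenvalues of $J$ and $\mathcal A_T$ the restriction of $\mathcal A$ to the eigenvectors indexed by $T$,*
$$
\mathcal D=\sum_{\#T\le p}h^{p-\#T}\det(\mathcal A_T^*\mathcal A_T)\prod_{i\in T}j_i\prod_{i\notin T}(1-j_i). \tag{12}
$$

**Proof.** Partition $\{u\ne0\}$ according to the first index $i$ with $u_i\ne0$, and condition on all rows of $\mathcal A$ except the $i$th row $a_i$. For fixed $(Z,u)$, the map $(a_i,w)\mapsto F$ is affine, and its determinant has absolute value $|u_i|^N\rho^p$. Thus $F=0$ defines $(a_i,w)$ as a locally Lipschitz function of $(Z,u)$, with Jacobian $|\det F'|/(|u_i|^N\rho^p)$.

Apply the area formula [11, Chapter 3] and integrate over the other rows. This gives the stated identity, with a sum over all zeros on the left and with $\mathcal D=|\det F'|$. The area formula also shows that almost surely there are at most countably many zeros. The KKT pairs form a nonempty convex set, so there is exactly one.

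For $h>0$ we have $|\det F'|=h^p\det(I-J+h^{-1}\mathcal A^*\mathcal AJ)$, and expansion in principal minors gives (12). The case $h=0$ follows by continuity, with $0^0=1$. ∎

Put $\ell=\sqrt{p/n}$, which is of order $\sqrt n$. Call $(Z,u)$ *normalized* if
$$s,\beta\in[\ell,(1+1/N)\ell],\qquad |E|\le R\rho,\qquad|\Gamma|\le C_0\beta.$$
From now on, $G$ denotes an $n\times m$ matrix with independent $N(0,1/n)$ entries. The next result bounds the law of a normalized solution by that of $X_0+G$, losing only a polynomial factor.

**Proposition 4.1.** *Let $h\le2(C_0+2)$. Let $\mathcal N$ be a measurable set of triples $(Z,u,\mathcal A)$, and let $\gamma\ge0$ be measurable with $\mathbb P_{Z,u}(\mathcal N)\le\gamma(Z)^2$ for all normalized $(Z,u)$. Then*
$$
\mathbb P\big[(\bar Z,\bar u)\text{ is normalized and }(\bar Z,\bar u,\mathcal A)\in\mathcal N\big]\le CN^{3/2}\,\mathbb E\big[\gamma(X_0+G)\,\varpi(X_0+G)\big].
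$$
*Here $0\le\varpi\le1$, and $\varpi(Z)\le e^{-c\varepsilon^2N}$ whenever $|\operatorname{tr}J+ph-p|\ge\varepsilon N$ with $\varepsilon\in(0,1)$.*

**Proof.** From $\mu^2/\rho^2\ge2\mu/s-\rho^2/s^2$ we get
$$\frac{|\Gamma|^2}{\beta^2}+\frac{\mu^2}{\rho^2}\ge\Big|\frac\Gamma\beta+\frac Es\Big|^2+\frac{2h\beta}s-1.$$
For a normalized pair, replacing $s$ and $\beta$ by $\ell$ changes the right side by at most $C/N$. Since $\Gamma+E=Z-X_0$ and $s/\rho\le C$, formula (10) gives
$$f(Z,u)\le C(n/2\pi)^{p/2}e^{p/2-ph}\varphi(Z),$$
where $\varphi$ is the density of $X_0+G$. The admissible $u$ lie in a ball of volume at most $e(2\pi e/n)^{p/2}$. Hence
$$\int f(Z,u)\,du\le Ce^{p-ph}\varphi(Z). \tag{13}$$

Next we bound $\mathcal D$ in $L^2(\mathbb P_{Z,u})$. By the Cauchy–Binet formula, $\det(\mathcal A_T^*\mathcal A_T)^2$ is convex in each row. By Jensen's inequality, applied row by row, its mean does not decrease when $\Sigma$ is replaced by $I$ in (11). Make this replacement, and let $k=\#T\ge1$. Rotate the columns so that the last row of $\mathcal A_T$ is $(0,\dots,0,a)$, where $|a|\le C_0$. Gram–Schmidt orthogonalization shows that $p^k\det(\mathcal A_T^*\mathcal A_T)$ is distributed as a product of independent factors
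$$\chi^2_{p-1}\cdots\chi^2_{p-k+1}\,(\chi^2_{p-k}+pa^2).$$
Since $\|\chi_i^2\|_{L^2}\le i+1$, this product has $L^2$ norm at most $CN\,p!/(p-k)!$.

Let $\pi_k$ be the probability that independent Bernoulli variables with means $j_1,\dots,j_N$ sum to $k$. Then (12) gives
$$\|\mathcal D\|_{L^2}\le CN\frac{p!}{p^p}\,e^{ph}\,\varpi(Z),\qquad \varpi(Z):=\sum_{k\le p}\pi_k\,e^{-ph}\frac{(ph)^{p-k}}{(p-k)!}.$$
The claimed bound follows from Lemma 4.1, the Cauchy–Schwarz inequality, (13) and $p!\le C\sqrt p\,(p/e)^p$.

Finally, $\varpi(Z)$ is the probability that the Bernoulli sum plus an independent Poisson variable of mean $ph$ equals $p$. This total has mean $\operatorname{tr}J+ph\le CN$, so Chernoff's bound gives the last assertion. ∎

The next lemma is where matrix norms differ from polyhedral ones. Part (ii) says that if $J$ is close to a projector, then the degrees of freedom essentially cannot exceed the normalized squared error. The proof is given in Appendices A and B.

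**Lemma 4.2.** *There are sets $\mathcal G_\theta$ of matrices, $\theta\in(0,1)$, which shrink as $\theta$ decreases, satisfy $\mathbb P[X_0+G\notin\mathcal G_\theta]\le C_{\theta}e^{-cn}$ with $C_\theta$ depending only on $\theta$ and $\delta$, and have the following properties.*

1. *If $Z\in\mathcal G_\theta$ and $\eta\in[\theta,1]$, then $\#\{\alpha:\alpha(z)<\eta\}\le C\sqrt\eta\,N$.*
2. *For all $\tau,B>0$ there is $\theta=\theta(\tau,B,\delta)$ such that the following holds for $n\ge1/\theta$ and every unitarily invariant norm $g$. If $Z\in\mathcal G_\theta$ is regular, $|\Gamma|\le B\sqrt n$ and $\operatorname{curv}(Z)\le\theta N$, then*
$$\operatorname{df}(Z)\le n|X-X_0|^2+\tau N.$$

Call $Z$ *$\varepsilon$-typical* if it is regular, lies in $\mathcal G_\varepsilon$, and satisfies $|\operatorname{tr}J+ph-p|\le\varepsilon N$.

**Proposition 4.2.** *There are $\varepsilon,c_1>0$, depending only on $\delta$ and $R$, such that the following holds for the sets (9) whenever $(Z,u)$ is normalized and $Z$ is $\varepsilon$-typical.*

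1. *$N-\#\mathcal R_1\le p-c_1N$.*
2. *If $h<c_1$, then $\#\mathcal R_2\ge p+c_1N$ and $\sum_iy_i\min(x_i,1)\ge cn$.*

**Proof.** Put $c_2=\delta/(2+2R^2)$. Normalization gives
$$n|E|^2\le(p+3)\frac{R^2}{1+R^2}\le p-c_2N,$$
and $|\Gamma|\le B\sqrt n$ with $B=B(\delta)$. Take $\theta$ from Lemma 4.2(ii) with $\tau=c_2/4$, and let $\varepsilon\le\min(\theta,c_2/8)$.

Since $0\le\operatorname{tr}J-\operatorname{df}\le n$, we have $|\operatorname{df}+ph-p|\le2\varepsilon N$. If $\operatorname{curv}\le\theta N$, then $\operatorname{df}\le p-3c_2N/4$, and hence $ph\ge c_2N/2$. In every case,
$$ph+\operatorname{curv}\ge4c_1N,\qquad 4c_1:=\min(\theta,c_2/2).$$

For $j\in[0,1]$ we have
$$\mathbf 1_{j>1-\varepsilon}\le j-j(1-j)+2\varepsilon,\qquad \mathbf 1_{j\ge\varepsilon}\ge j+j(1-j)-2\varepsilon.$$
Summing over the roots and using Lemma 4.2(i) gives
$$N-\#\mathcal R_1\le p-(ph+\operatorname{curv})+C\sqrt\varepsilon N,$$
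$$\#\mathcal R_2\ge p+(ph+\operatorname{curv})-2ph-C\sqrt\varepsilon N.$$
Both counts follow once $C\sqrt\varepsilon\le c_1$.

In case (ii), each $\mathcal R_i$ has at least $\delta N$ elements. An index is the first index of at most $2m$ roots. So at least $\delta n/2$ of the $y_i$, and at least $\delta n/2$ of the $x_i$, are $\ge\varepsilon^2/2$. Both sequences are nonincreasing, which gives the last bound. ∎

## 5 Dimension-free tilt stability

**Theorem 5.1.** *Consider model (3) with any $\nu\in(0,\infty]$. Assume one of the following:*

* **(a)** *$g$ is a Ky-Fan norm, or a nonzero nonnegative combination of Ky-Fan norms, and $X_0$ is arbitrary;*
* **(b)** *$g$ is any unitarily invariant norm and $|X_0|\le R\rho$.*

*There are $c,C>0$, depending only on $\delta$ and $R$, such that the following holds with probability at least $1-Ce^{-cn}$. If the KKT pair $(\bar X,\bar u)$ for $(\bar b,0)$ satisfies*
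$$|\bar X-X_0|\le R\rho, \tag{14}$$
*then every $(b,V)$ with $|b-\bar b|\le c\rho$ and $|V|\le c|\bar u|$ has a unique KKT pair. Any two of these pairs satisfy*
$$
\frac{|X-X'|}{\rho}+\frac{|u-u'|}{|\bar u|}\le C\Big(\frac{|b-b'|}{\rho}+\frac{|V-V'|}{|\bar u|}\Big). \tag{15}
$$
*In particular, $\bar X$ is tilt stable with modulus at most $C\rho/|\bar u|$, and the solution is $C$-Lipschitz in $b$.*

**Proof.** Let $\mathcal T$ be the projection onto the unit spectral ball in case (a), and the identity in case (b).

**Step 1: reduction to normalized pairs.** Suppose that $\mathcal E$ and (14) hold. Then $s\in[\rho,2R\rho]$. Put $g_1=g(e_1e_1^\top)$.

If $\bar X\ne0$, then $\bar\Gamma$ has dual norm one. Hence $g_1/\sqrt n\le|\bar\Gamma|\le g_1\sqrt n$, and $\beta$ is within a factor $C_0$ of $|\bar\Gamma|$. If $\bar X=0$, then $\nu<\infty$ and $\beta=\nu|\bar b|$, which is determined up to a factor two by (6). So $(s,\beta)$ lies in one of at most $CN^3$ deterministic boxes
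$$[s_0,(1+1/N)s_0]\times[\beta_0,(1+1/N)\beta_0].$$

For a given box, multiply $X,X_0,b,\rho$ by $\ell/s_0$, multiply $u,V,g$ by $\ell/\beta_0$, and multiply $h$ by $\beta_0/s_0$. This preserves (2), the hypotheses and the conclusion, and it makes the pair normalized. By a union bound, it suffices to bound by $Ce^{-cn}$ the probability that $\mathcal E$ holds, $(\bar Z,\bar u)$ is normalized, and the conclusion fails.

On that event, $h\beta=|\mathcal AE-\rho w|\le(C_0+2)s$. We may therefore assume $h\le2(C_0+2)$.

**Step 2: condition (P).** Take $\varepsilon$ and $c_1$ from Proposition 4.2. Fix a normalized $(Z,u)$ with $Z$ $\varepsilon$-typical, form the seminorms $q_i$ at $(X,\Gamma)$, and work under $\mathbb P_{Z,u}$.

We have $\Sigma\succeq cI$ and $\Sigma^{1/2}H-H\in\mathbb RE$. Hence, if $H\ne0$ and $q_1(H)\le\eta|H|$, the matrix $\Sigma^{1/2}H/|\Sigma^{1/2}H|$ belongs to a set $\Omega_1$ as in Lemma 3.2, with parameters $C\eta$ and $C$. By Proposition 4.2(i),
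$$\omega(\Omega_1)\le\sqrt{p-c_1N}+C\eta n+C\le\sqrt{p-2}-c\sqrt N$$
when $\eta$ is a small constant. Lemma 2.1 and (11) show that, with probability at least $1-e^{-cN}$, all such $H$ satisfy $|\mathcal AH|\ge c|H|$. This is (P) with a constant $M$.

**Step 3: condition (D).** If $h\ge c_1$, there is nothing to prove. Otherwise Proposition 4.2(ii) gives $q_3(\Gamma)\ge c|\Gamma|$. In both cases (a) and (b) we have $|\mathcal TX|\le C\sqrt n$, so $q_3\le C|\cdot|$.

Suppose that $\mathcal A$ satisfies the first condition in (6), and that $H=\mathcal A^*v$ is a unit matrix with $q_2(H)+q_3(H)\le\eta$. By (11),
$$H=t\Gamma+\Sigma^{1/2}H_0,\qquad H_0\in\operatorname{Im}\mathbf G^\top,\qquad t=v_p/\beta.$$
Since $|v|\le C_0$, both $|t\Gamma|$ and $|H_0|$ are at most $C$. Moreover,
$$\eta\ge q_3(H)\ge c(1-|H_0|)-C|H_0|,$$
so $|H_0|\ge c$ when $\eta$ is small. As $H_0-H\in\operatorname{span}(\Gamma,E)$, the matrix $H_0/|H_0|$ lies in a set $\Omega_2$ as in Lemma 3.2, with parameters $C\eta$ and $C$. For a small constant $\eta$,
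$$\omega(\Omega_2)\le\sqrt{N-p-c_1N}+C\eta n+C\le\sqrt{N-p}-c\sqrt N.$$

The subspace $\operatorname{Im}\mathbf G^\top$ is distributed as the kernel of an $(N-p+1)\times N$ Gaussian matrix. By Lemma 2.1, it meets $\Omega_2$ with probability at most $e^{-cN}$. Outside this event no such $H$ exists, which gives (D).

**Step 4: conclusion.** Let $M$ be a constant large enough for Steps 2 and 3. Let $\mathcal N$ consist of the triples for which $\mathcal A$ satisfies the first condition in (6) but (P) or (D) fails.

Apply Proposition 4.1 with $\gamma=Ce^{-cN}$ on the $\varepsilon$-typical matrices and $\gamma=1$ elsewhere. A regular matrix that is not typical either lies outside $\mathcal G_\varepsilon$ or has $\varpi\le e^{-cN}$. The resulting probability is therefore at most $CN^{3/2}e^{-cn}$.

Outside this event, Proposition 3.1 applies with a constant $M$. Its conclusion gives (15), because $\rho$ and $|\bar u|$ are both of order $\sqrt n$ for a normalized pair. ∎

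We next verify (14) in two settings, using the quotient property in the manner of Wojtaszczyk [23]; see also [7].

For $c'>0$, the unit matrices with $\|H\|_*\le c'\sqrt n$ have width at most $2c'\sqrt N$. Apply Lemma 2.1 to $\operatorname{Ker}\mathcal A$, and to $\operatorname{Im}\mathcal A^*$ as in Step 3. With probability at least $1-Ce^{-cN}$, the event $\mathcal E$ holds and
$$\|H\|_*\ge c\sqrt n\,|H|\qquad\text{for all }H\in\operatorname{Ker}\mathcal A\cup\operatorname{Im}\mathcal A^*. \tag{16}$$
Decomposing an arbitrary $H$ along these two subspaces then gives
$$|H|\le C\big(|\mathcal AH|+\|H\|_*/\sqrt n\big). \tag{17}$$
The image of the unit spectral ball under $\mathcal A$ has support function $\|\mathcal A^*v\|_*\ge c\sqrt n|v|$. Hence
$$\text{every }d\in\mathbb R^p\text{ equals }\mathcal AW\text{ for some }W\text{ with }\|W\|\le C|d|/\sqrt n. \tag{18}$$
Below we put $g_n=g([I_n\ \ 0])$, which equals $\kappa$ for $g=\Psi_\kappa$. Every unitarily invariant norm satisfies $g_n\|H\|_*/n\le g(H)\le g_n\|H\|$.

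**Corollary 5.1.** *Let $g$ be any unitarily invariant norm, let $\nu\in(0,\infty]$, and let $|X_0|\le R\rho$. With probability at least $1-Ce^{-cn}$, the following assertions hold.*

1. *The conclusion of Theorem 5.1 holds without assuming (14). It remains true when $\mathcal A$ is replaced by any $\mathcal A'$ with $\|\mathcal A'-\mathcal A\|\le c$.*
2. *If $\nu=\infty$, then $cg_n\le\sqrt n|\bar u|\le Cg_n$. For $\Psi_\kappa$ the tilt modulus is thus at most $C\rho\sqrt n/\kappa$.*
3. *Let $\nu=\infty$ and $\tau=\sqrt n|\bar b|/g_n$, and let $P$ be the projection onto $\{X:\mathcal AX=\bar b\}$. The Douglas–Rachford iterates*
$$Z^0=0,\qquad X^k=\operatorname{prox}_{\tau g}(Z^k),\qquad Z^{k+1}=Z^k+P(2X^k-Z^k)-X^k$$
*satisfy $|X^k-\bar X|\le C(1-c)^k|\bar b|$ for all $k\ge0$.*

**Proof.** (i) We have $|\mathcal A\bar X|\le2|\bar b|\le C\rho$, and $\bar X$ minimizes $g$ on $\{X:\mathcal AX=\mathcal A\bar X\}$. By (18), $\|\bar X\|_*\le C\sqrt n\rho$. Then (17) gives $|\bar X|\le C\rho$, so Theorem 5.1 applies with a larger $R$.

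A KKT pair for $(\mathcal A',b,V)$ is a fixed point of the map that sends $(X,u)$ to the KKT pair for $\mathcal A$ with data
$$\big(b-(\mathcal A'-\mathcal A)X,\ \ V+(\mathcal A'-\mathcal A)^*u\big).$$
For small $c$, estimate (15) makes this map a $\frac12$-contraction of the ball $|X-\bar X|/\rho+|u-\bar u|/|\bar u|\le1$ into its interior. Its fixed point satisfies (15) with constant $2C$. By convexity of the KKT set, it is the only KKT pair.

(ii) The upper bound follows from $\|\bar\Gamma\|_*\le g_n$ and (16). With the stated probability, $\langle w,\bar b\rangle\ge\rho/2$ and $\|\mathcal A^*w\|\le C/\sqrt n$. Since $\langle w,\bar b\rangle=\langle\mathcal A^*w,\bar X\rangle$, we get $\|\bar X\|_*\ge c\sqrt n\rho$. Hence
$$|\bar u||\bar b|\ge\langle\bar\Gamma,\bar X\rangle=g(\bar X)\ge cg_n\rho/\sqrt n.$$

(iii) By (ii), $\tau$ is of order $\rho/|\bar u|$. The iteration is firmly nonexpansive [15] and fixes $Z^*=\bar X+\tau\bar\Gamma$. With $r=Z^{k+1}-Z^k$, this gives
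$$|Z^{k+1}-Z^*|^2\le|Z^k-Z^*|^2-|r|^2.$$
The matrices $X^k$ and $\Gamma^k=(Z^k-X^k)/\tau$ satisfy (2) for the data $(\bar b-\mathcal Ar,-r/\tau)$. If $|r|\le c\rho$, then (15) gives $|Z^k-Z^*|\le C|r|$. Otherwise $|Z^k-Z^*|\le|Z^*|\le C\rho\le C|r|$. The linear rate follows. ∎

For the nuclear norm, let $\omega_0$ be the Gaussian width of the unit matrices $H$ with directional derivative $g'(X_0;H)\le0$. The threshold for exact recovery of $X_0$ from noiseless data is $p=\omega_0^2+O(\sqrt N)$ [3].

**Corollary 5.2.** *Let $g$ be the nuclear norm, let $p\ge\omega_0^2+\delta N$, and let $\nu\in[\sqrt n/\rho,\infty]$. With probability at least $1-Ce^{-cn}$, the conclusion of Theorem 5.1 holds without assuming (14). The constants depend only on $\delta$.*

**Proof.** Put $H=\bar X-X_0$. By (18), $\rho w=\mathcal AW$ with $\|W\|_*\le C\sqrt n\rho$. Comparing $\bar X$ with $X_0+W$ gives
$$\tfrac\nu2|\mathcal A\bar X-\bar b|^2+\|X_0+H\|_*-\|X_0\|_*\le C\sqrt n\rho, \tag{19}$$
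where the first term is absent if $\nu=\infty$. It follows that $|\mathcal AH|^2\le C\rho(\rho+|H|)$. To obtain (14) with $R=R(\delta)$, it therefore suffices to prove $|H|\le C(|\mathcal AH|+\rho)$.

Let $r=\operatorname{rank}X_0$. Mirsky's inequality $\|X_0+H\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(H)|$ and (19) give
$$\|H\|_*\le2\sqrt r|H|+C\sqrt n\rho.$$
If $r\le c_3n$ for a small constant $c_3$, the claim follows from (17).

Otherwise let $U_0$ be the rank-$r$ polar factor of $X_0$, so that $g'(X_0;-U_0)=-r$. By (19) and sublinearity, $g'(X_0;H-tU_0)\le0$ for $t=C\sqrt n\rho/r$. Also $|tU_0|\le C\rho$. By Lemma 2.1, with probability at least $1-e^{-cN}$, every $H'$ with $g'(X_0;H')\le0$ satisfies $|H'|\le C|\mathcal AH'|$. Taking $H'=H-tU_0$ proves the claim. ∎

Finally we show that no polyhedral norm behaves in this way. The eigenvalue estimate uses the classical shift of a Wishart density, as in [10]. The Wishart facts used are in [18, Chapter 3].

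**Proposition 5.1.** *In model (3), let $g$ be any polyhedral norm and let $\nu=\infty$. Almost surely the solution is an affine function of $b$ near $\bar b$. For every $t>0$, its Lipschitz constant is at least $(p-1)/t$ with probability at least $1-e^{2t-t^2/2}$.*

**Proof.** For almost every $Z$, the derivative $J$ is a locally constant orthogonal projector. By Lemma 4.1 with $h=0$, almost surely $J$ has rank $p$ at $\bar Z$, and the restriction $\mathcal A_T$ of $\mathcal A$ to its range is invertible. Near $\bar b$, the solution is then $\bar X+\mathcal A_T^{-1}(b-\bar b)$.

Given $(\bar Z,\bar u)$, the law of $\mathcal A$ is $\mathbb P_{\bar Z,\bar u}$ reweighted by $\det(\mathcal A_T)^2$. Put $k=p-1$. Restrict the first $k$ rows of $\mathcal A_T$ to the kernel of its last row. By (11), the result is $p^{-1/2}\mathbf G_0\widetilde\Sigma^{1/2}$ with $0\prec\widetilde\Sigma\preceq I$, where $\mathbf G_0$ is a $k\times k$ Gaussian matrix reweighted by $\det(\mathbf G_0)^2$. So $\mathbf G_0^\top\mathbf G_0$ is Wishart with $k+2$ degrees of freedom. Consequently $p\,\sigma_{\min}(\mathcal A_T)^2$ is stochastically at most $\lambda_{\min}(W)$, where $W$ is $k\times k$ Wishart with $k+3$ degrees of freedom.

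The density of $W$ is proportional to $\det(W)e^{-\operatorname{tr}W/2}$, and each $i\times i$ principal minor of $W^{-1}$ has mean $1/(i+1)!$. Therefore
$$
\mathbb P[\lambda_{\min}(W)>a]=e^{-ka/2}\,\mathbb E\det(I+aW^{-1})=e^{-ka/2}\sum_i\binom ki\frac{a^i}{(i+1)!}\le e^{2\sqrt{ka}-ka/2}.
$$
Taking $a=t^2/k$ completes the proof. ∎

## 6 Conclusion

For Gaussian measurements in the proportional regime, a noise-robust solution of a Ky-Fan $\kappa$-norm regularized problem is, with high probability, tilt stable with a dimension-free modulus on a neighborhood of fixed relative size. At bounded signal-to-noise ratio the same holds for all unitarily invariant norms. The cause is the curvature produced by rotations of the singular vectors, which polyhedral norms lack. The result concerns typical data and does not bound the Lipschitz constant over all $b$ at once. The constants are not explicit, and non-Gaussian measurements are not covered.

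## Appendix A: Construction of $\mathcal G_\theta$ and proof of Lemma 4.2(i)

As in [16], let
$$\mathcal B(H)=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.$$
Its eigenvalues are the numbers $\pm\sigma_i(H)$ and $m-n$ zeros.

Consider a partition of $\mathbb R$ into consecutive intervals $I_l$, $l\in\mathbb Z$, called *cells*, with $I_{-l}=-I_l$ and $0\in I_0$. Let $Y$ be a matrix with $n_l$ singular values in $I_l$, and let $P_l$ be the spectral projector of $\mathcal B(Y)$ for $I_l$. For a set $\mathcal L=-\mathcal L\subset\mathbb Z$, define the *block projection* $\Pi$ of $Y$ by
$$\mathcal B(\Pi H)=\sum_{l\in\mathcal L}P_l\,\mathcal B(H)\,P_l.$$
In the singular bases of $Y$, the map $\Pi$ keeps the symmetric part of the diagonal block belonging to each positive $l\in\mathcal L$. If $0\in\mathcal L$, it also keeps the lower right $n_0\times(n_0+m-n)$ block. Thus $\Pi$ is an orthogonal projection, and
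$$\operatorname{rank}\Pi=\sum_{l\in\mathcal L,\ l\ge1}\frac{n_l(n_l+1)}2+\mathbf 1_{0\in\mathcal L}\,n_0(n_0+m-n). \tag{20}$$
Over all partitions and all $\mathcal L$, a fixed $Y$ has at most $2\cdot4^n$ block projections.

Fix singular bases of $X_0$. Let $\mathcal G_\theta$ be the set of $Z=X_0+G$ such that, for suitable $C_2,C_3$ depending only on $\delta$:

* **(G1)** $\|G\|\le C_2$, $\ n|G|^2\ge(1-\theta)N$, and $\sum_i|G_{ii}|\le\theta n$ in these bases;
* **(G2)** $n|\Pi^0G|^2\le\operatorname{rank}\Pi^0+\theta N$ for every block projection $\Pi^0$ of $X_0$;
* **(G3)** for each $\eta\in[\theta,1]$, every interval of length $\eta$ contains at most $C_3\sqrt\eta\,n$ singular values of $Z$.

Property (G3) implies Lemma 4.2(i). Standard Gaussian bounds give (G1) with the required probability. Each inequality in (G2) fails with probability at most $e^{-c\theta^2N}$, so a union bound gives (G2).

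For (G3), fix an interval $[t_1,t_2]\subset[0,\infty)$ of length $2\eta$, and let $k$ be the number of singular values of $Z$ in it. Let $\Xi(Z)$ be obtained by applying the nondecreasing function $t\mapsto\min(t,t_2)-\min(t,t_1)$ to the singular values of $Z$. The map $\Xi$ is Lipschitz, being a difference of two projections. It is also the gradient of a convex function [14].

Hence $Z\mapsto Z+\Xi(Z)$ is injective, and its derivative is almost everywhere symmetric and $\succeq I$. As in (5), the derivative has eigenvalue $2$ on $H_\alpha$ for each difference root whose two singular values lie in $[t_1,t_2]$. A change of variables in the Gaussian integral gives
$$\mathbb E\Big[2^{k(k-1)/2}\exp\big(-n\langle G,\Xi(Z)\rangle-\tfrac n2|\Xi(Z)|^2\big)\Big]\le1.$$
When $\|G\|\le C_2$, the exponent is at least $-(2C_2+2)\eta n^2$. By Markov's inequality, the event that $\|G\|\le C_2$ and $k>1+C\sqrt\eta\,n$ has probability at most $e^{-\eta n^2}$.

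It suffices to consider dyadic $\eta\in[\theta,1]$ and the intervals $[i\eta,(i+2)\eta]$. By Weyl's inequality, only those within distance $C_2$ of a singular value of $X_0$ matter, and there are at most $Cn/\eta$ of them. A union bound gives (G3) for $n\ge1/\theta$. Smaller $n$ are absorbed in $C_\theta$. ∎

## Appendix B: Proof of Lemma 4.2(ii)

Suppose that the assertion fails for some $\tau$ and $B$. Then there is a sequence of counterexamples with $\theta\to0$ and $n\to\infty$. Fix $M\ge2$. Below, $o(\cdot)$ refers to this sequence with $M$ fixed, and $C$ depends only on $\delta$ and $B$.

**Step 1: choice of the cells.** We use a randomly shifted grid. Cut $\mathbb R$ at the points $\pm(t+lM^4)$, $l\ge0$, with $t$ uniform in $[M^4,2M^4]$. All cells have length at most $4M^4$. Two numbers $\lambda,\mu$ fall into different cells with probability at most $|\lambda-\mu|/M^4$.

Let $\lambda_a$ and $\mu_b$ be the eigenvalues of $\mathcal B(Z)$ and $\mathcal B(X_0)$, and let $o_{ab}$ be the inner products of the corresponding eigenvectors. Then
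$$\sum o_{ab}^2=n+m,\qquad\sum o_{ab}^2(\lambda_a-\mu_b)^2=|\mathcal B(G)|^2\le Cn.$$
By the Cauchy–Schwarz inequality, we can fix $t$ so that the sum of $o_{ab}^2$ over pairs in different cells is at most $Cn/M^4$.

Let $Q_l$ and $P_l$ be the spectral projectors of $\mathcal B(Z)$ and $\mathcal B(X_0)$ for the cell $I_l$. Computing with one eigenbasis on each side gives
$$
\sum_l|Q_l-P_l|^2\le\frac{Cn}{M^4},\qquad\Big|\sum_l\gamma_l(Q_l-P_l)\Big|\le\frac{C\sqrt n}M\quad\text{whenever all }|\gamma_l|\le M. \tag{21}
$$

**Step 2: $J$ is nearly constant on each large cell.** Let $\xi_a$ be the eigenvalue of $\mathcal B(X)$ corresponding to $\lambda_a$. For each pair $\{a,b\}$ with $\lambda_a,\lambda_b$ not both zero, put $j_{ab}=(\xi_a-\xi_b)/(\lambda_a-\lambda_b)$. Apart from the $n$ pairs $\{z_i,-z_i\}$, these pairs correspond two-to-one to the roots, with $|\lambda_a-\lambda_b|=\alpha(z)$ and $j_{ab}=j_\alpha$.

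Let $\eta=\theta^{1/3}$. Call such a pair *good* if $|\lambda_a-\lambda_b|\ge\eta$ and $j_{ab}$ is within $\eta^2$ of $0$ or $1$. That value is its *color*. The other pairs are *bad*. By Lemma 4.2(i) and $\operatorname{curv}\le\theta N$, the number of bad pairs is at most
$$n+C\sqrt\eta N+4\theta N/\eta^2=o(N).$$

If $\lambda_a>\lambda_b>\lambda_c$ lie in one cell and all three pairs are good, then the three colors agree. Indeed,
$$(j_{ac}-j_{ab})(\lambda_a-\lambda_b)+(j_{ac}-j_{bc})(\lambda_b-\lambda_c)=0.$$
Replacing each $j$ by its color changes the left side by at most $8M^4\eta^2$, which is eventually less than $\eta$. After the replacement the two terms cannot have opposite signs, and each is zero or at least $\eta$ in absolute value. Hence both vanish.

Call a cell $I_l$, $l\ge0$, *large* if it contains at least $n/M^2$ of the $z_i$. There are at most $M^2$ large cells. In each of them, choose as *pivot* one of the $z_i$ that belongs to only $o(n)$ bad pairs. Give every eigenvalue in the cell that forms a good pair with the pivot the color of that pair. The zero eigenvalues are all treated alike.

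By the triangle property, two eigenvalues of different colors form a bad pair. So the smaller color class has $o(n)$ elements. Give the cell the color of the larger class. The triangle property then shows that all but $o(N)$ of the pairs in the cell are good and have this color.

Let $\mathcal L$ consist of the indices of the large cells of color $0$ and their negatives. Let $\Pi$ and $\Pi^0$ be the corresponding block projections of $Z$ and $X_0$. The range of $\Pi$ is spanned by at most $n$ diagonal units and by the $H_\alpha$ whose pair lies within one of these cells. All but $o(N)$ of these roots have $j_\alpha\le\eta^2$. Hence
$$\operatorname{df}(Z)\le N-\operatorname{rank}\Pi+o(N). \tag{22}$$

**Step 3: $\Gamma$ is nearly constant on the other cells.** Put $y_i'=\min(y_i,M)$. Then
$$\sum_i(y_i-y_i')\le|\Gamma|^2/M\le Cn/M.$$
Set $\gamma_l=0$ if $l=0$, if $l\in\mathcal L$, or if $I_l$ contains no eigenvalue of $\mathcal B(Z)$. For the remaining $l\ge1$, let $\gamma_l$ be the value of $y'$ at the pivot if the cell is large, and the minimum of $y'$ on the cell otherwise. Put $\gamma_{-l}=-\gamma_l$. We estimate the sum of $|y_i'-\gamma_l|$ over $z_i\in I_l$ with $l\notin\mathcal L$.

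* In a large cell of color $1$, all but $o(n)$ eigenvalues of $\mathcal B(\Gamma)$ are within $4M^4\eta^2=o(1)$ of the one at the pivot. If $l=0$, this applies to both $y_i$ and $-y_i$, so all but $o(n)$ of these $y_i$ are $o(1)$. Such cells contribute $o(n)$ in total.
* The sequence $y'$ is monotone with values in $[0,M]$, so its oscillations over the cells sum to at most $M$. The cells that are not large therefore contribute at most $2M\cdot n/M^2$.

Consequently,
$$\Big\|\mathcal B(\Gamma-\Pi\Gamma)-\sum_l\gamma_lQ_l\Big\|_*\le Cn/M+o(n).$$
Also $\sum_l\gamma_lP_l=\mathcal B(D)$, where $D$ is diagonal in the singular bases of $X_0$ and $\|D\|\le M$. By (G1), $|\langle G,D\rangle|\le M\theta n$. Together with (21) and $\|G\|\le C_2$, this gives
$$|\langle G,\Gamma-\Pi\Gamma\rangle|\le Cn/M+o(n). \tag{23}$$

**Step 4: lower bound on the error.** We have
$$\mathcal B(\Pi G-\Pi^0G)=\sum_{l\in\mathcal L}(Q_l-P_l)\mathcal B(G)Q_l+\sum_{l\in\mathcal L}P_l\mathcal B(G)(Q_l-P_l).$$
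The terms within each sum are mutually orthogonal, so (21) gives $|\Pi G-\Pi^0G|\le C\sqrt n/M^2$.

Projectors satisfy $|\operatorname{tr}Q_l-\operatorname{tr}P_l|\le|Q_l-P_l|^2$. Hence (20) and (21) give $\operatorname{rank}\Pi^0\le\operatorname{rank}\Pi+CN/M^4$. By (G2),
$$n|\Pi G|^2\le\operatorname{rank}\Pi+CN/M^2+o(N).$$

Since $X-X_0=G-\Gamma$, we conclude from (G1), (23) and (22) that
$$
\begin{aligned}
n|X-X_0|^2&\ge n|(I-\Pi)(G-\Gamma)|^2\\
&\ge n|G|^2-n|\Pi G|^2-2n\langle G,\Gamma-\Pi\Gamma\rangle\\
&\ge N-\operatorname{rank}\Pi-CN/M-o(N)\\
&\ge\operatorname{df}(Z)-CN/M-o(N).
\end{aligned}
$$
For $M>2C/\tau$ this contradicts the choice of the sequence. ∎

## References

[1] F. Alizadeh, J.-P. Haeberly and M. L. Overton, Complementarity and nondegeneracy in semidefinite programming, *Math. Program.* 77 (1997).

[2] D. Amelunxen and P. Bürgisser, Intrinsic volumes of symmetric cones and applications in convex programming, *Math. Program.* 149 (2015).

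[3] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014).

[4] K. Asgari, A. Montanari and B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, arXiv:2502.01953.

[5] M. Celentano, A. Montanari and Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, *Ann. Statist.* 51 (2023).

[6] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012).

[7] G. Chinot, M. Löffler and S. van de Geer, On the robustness of minimum norm interpolators and regularized empirical risk minimizers, arXiv:2012.00807.

[8] Y. Cui, T. Hoheisel, T. T. A. Nghia and D. Sun, Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates, arXiv:2409.13118.

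[9] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I*, 2001.

[10] A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.* 9 (1988).

[11] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[12] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317 (1988).

[13] T. Hoheisel and E. Paquette, Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization, arXiv:2205.08442.

[14] A. S. Lewis, The convex analysis of unitarily invariant matrix functions, *J. Convex Anal.* 2 (1995).

[15] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979).

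[16] Y. Liu, S. Pan and W. Song, Tilt stability of Ky-Fan $\kappa$-norm composite optimization, arXiv preprint, 2024.

[17] A. D. McRae, Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms, arXiv:2404.12828.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[19] T. T. A. Nghia, Geometric characterizations of Lipschitz stability for convex optimization problems, arXiv:2402.05215.

[20] R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, *SIAM J. Optim.* 8 (1998).

[21] L. Smulansky, T. Hoheisel and T. T. A. Nghia, Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations, arXiv:2606.00526.

[22] C. Thrampoulidis, E. Abbasi and B. Hassibi, Precise error analysis of regularized M-estimators in high dimensions, *IEEE Trans. Inform. Theory* 64 (2018).

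[23] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, *Found. Comput. Math.* 10 (2010).
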